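# Sinkhorn Gradients Converge Uniformly to the Wasserstein Gradient at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp Sinkhorn distance, which is the transport cost of the entropic plan, is minimized by gradient methods in place of the Wasserstein distance. It is not convex, so accuracy of its values does not justify this practice. We study the accuracy of its gradient. Suppose one measure has a density bounded above and below on a connected Lipschitz domain. At regularization $1/\lambda$, we prove that the gradient is within $O(\lambda^{-1/2}\log\lambda)$ of the Kantorovich potential in supremum norm, uniformly over the other measure. This holds in every dimension and for every Lipschitz semiconcave cost. For the quadratic cost on a convex domain the rate is $\lambda^{-1/2}$, which is optimal. The usual Sinkhorn potentials obey the same rates. It follows that every stationary point of the sharp barycenter problem is nearly optimal for the Wasserstein one. On coarse histograms, in contrast, the sharp gradient can diverge and spurious local minima can persist as $\lambda\to\infty$.

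## 1 Introduction

Entropic regularization [7] is the standard way to use optimal transport as a loss function. It gives two approximations of the Wasserstein distance. The *regularized* Sinkhorn distance is the optimal value of the penalized problem, and the *sharp* one keeps only the transport cost of its solution. Luise, Rudi, Pontil and Ciliberto [15] showed that on fixed histograms the sharp distance converges exponentially fast. They also proved that it is smooth, computed its gradient, and used that gradient to find barycenters.

A first-order method sees the loss through its gradient. To know what such a method computes, we must know whether the sharp gradient approximates the Wasserstein gradient. The estimate has to be uniform over the measure being optimized, since the iterates may be sparse or have tiny weights. It also has to hold outside their support, where the gradient decides whether new mass is created. To our knowledge no such estimate was available. For the regularized distance too, the known supremum-norm rates either restrict both measures or deteriorate with the dimension.

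We make three contributions. The first is a uniform estimate for both gradients, with an exponent $1/2$ that does not depend on the dimension. One measure is arbitrary, and an optimal transport map need not exist. The proof treats the linear system of [15] as an elliptic equation and applies the method of De Giorgi and Stampacchia. It also gives a new stability bound for unregularized potentials.

The second is a global guarantee for sharp barycenters. Every stationary point of this nonconvex problem is nearly optimal for the Wasserstein objective, whatever the number of bins of the barycenter.

The third is a set of lower bounds. The exponent $1/2$ cannot be improved, and for histogram inputs the regularization must be tied to the bin size.

## 2 Background: Optimal Transport and Sinkhorn Gradients

Let $X$ be a compact metric space, $\Omega\subset\mathbb R^d$ a compact set, and $c:X\times\Omega\to\mathbb R$ a continuous cost. We write $(f\oplus g)(x,y)=f(x)+g(y)$ and $\operatorname{osc}f=\sup f-\inf f$. For probability measures $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(\Omega)$, with set of couplings $\Pi(\mu,\nu)$, let
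$$
W(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi=\max_{f\oplus g\le c}\ \int f\,d\mu+\int g\,d\nu .
$$
A *Kantorovich pair* is a maximizer such that $f(x)=\min_y\{c(x,y)-g(y)\}$ on $X$ and $g(y)=\min_x\{c(x,y)-f(x)\}$ on $\Omega$.

**The two Sinkhorn distances.** For $\lambda>0$ define
$$
\widetilde S_\lambda(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\frac1\lambda \mathrm{KL}(\pi\,|\,\mu\otimes\nu),\qquad S_\lambda(\mu,\nu)=\int c\,dT_\lambda ,
$$
where $T_\lambda$ is the minimizer. On histograms, $T_\lambda$ and the sharp distance $S_\lambda$ are those of [15].

We use the following standard facts [17]. There are continuous *Sinkhorn potentials* $f_\lambda,g_\lambda$, with $f_\lambda\oplus g_\lambda$ unique, such that $k=e^{\lambda(f_\lambda\oplus g_\lambda-c)}$ satisfies
$$
\int k(x,y)\,d\nu(y)=1\quad(x\in X),\qquad \int k(x,y)\,d\mu(x)=1\quad(y\in\Omega). \tag{1}
$$
Moreover $T_\lambda=k\,\mu\otimes\nu$ and $\widetilde S_\lambda=\int f_\lambda\,d\mu+\int g_\lambda\,d\nu$.

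**The gradients.** For a function $b$ on $X\times\Omega$, write its conditional means as
$$
Pb(x)=\int b(x,y)k(x,y)\,d\nu(y),\qquad Qb(y)=\int b(x,y)k(x,y)\,d\mu(x).
$$
We set $\mathcal A b=u\oplus v$, where
$$
u+Pv=Pb\ \text{ on }X,\qquad v+Qu=Qb\ \text{ on }\Omega. \tag{2}
$$
These are the normal equations for the projection of $b$ onto additive functions in $L^2(T_\lambda)$. Put $u_\lambda\oplus v_\lambda=\mathcal Ac$. On histograms this is the linear system behind Algorithm 1 of [15]. We call $u_\lambda$ the *sharp gradient*.

The next lemma is the implicit-function argument of [15] in function spaces, as in [2].

**Lemma 1.** *For continuous $b$, system (2) has a continuous solution, and $u\oplus v$ is unique. Moreover:*

*(a) Along $\mu_s=\mu+s(\mu'-\mu)$, $s\in[0,1]$, both $S_\lambda(\mu_s,\nu)$ and $\widetilde S_\lambda(\mu_s,\nu)$ are $C^1$. Their derivatives are $\int u_\lambda\,d(\mu'-\mu)$ and $\int f_\lambda\,d(\mu'-\mu)$, with $u_\lambda$ and $f_\lambda$ computed at $\mu_s$.*

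*(b) The map $\lambda c\mapsto\lambda(f_\lambda\oplus g_\lambda)$ is $C^1$ on $C(X\times\Omega)$, with derivative $\mathcal A$.*

## 3 Motivation: Accurate Values Do Not Give Accurate Gradients

Given inputs $\nu_1,\dots,\nu_\ell$ and weights $\alpha_i\ge0$ summing to one, consider the barycenter functionals
$$
\mathcal B_W(\mu)=\sum_i\alpha_iW(\mu,\nu_i),\qquad \mathcal B_\lambda(\mu)=\sum_i\alpha_iS_\lambda(\mu,\nu_i).
$$
Example 1 of [15] shows that they have the same minimizer when the inputs are two Dirac deltas. One more atom is enough to create a trap.

**Example 1 (A delta and a pair of deltas).** Take $X=\{-1,\tfrac14,1\}$ and $c=\frac12(x-y)^2$. Let $\nu_1=\frac12(\delta_{-1}+\delta_1)$ and $\nu_2=\delta_{1/2}$, with equal weights. Then $\min\mathcal B_W=15/64$. However, for every sufficiently large $\lambda$ the functional $\mathcal B_\lambda$ has a local minimizer $\mu_\lambda$, and $\mathcal B_W(\mu_\lambda)\to20/64$. The computation is in Appendix B.

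**The main difficulty.** In this example $\mathcal B_\lambda\to\mathcal B_W$ uniformly, so no estimate on values can exclude the trap. We need to control $\mathcal A$ in supremum norm. The usual contraction argument for (2) loses a factor exponential in $\lambda$. Even a bound of order $\lambda$ would not suffice, because
$$
u_\lambda\oplus v_\lambda-f_\lambda\oplus g_\lambda=-\lambda^{-1}\mathcal A(\log k). \tag{3}
$$
We will prove a bound of order $\sqrt\lambda$.

## 4 Uniform Accuracy of Sinkhorn Gradients

**Assumption 1.** There is $\kappa\ge1$ such that:

(a) The set $\Omega$ is the closure of a bounded connected open set with Lipschitz boundary. The measure $\nu$ has a density on $\Omega$ with values in $[1/\kappa,\kappa]$.

(b) The cost is continuous on $X\times\Omega'$, where $\Omega'$ is the closed $1$-neighborhood of the convex hull of $\Omega$, and $|c|\le\kappa$. For each $x$, the function $c(x,\cdot)$ is $\kappa$-Lipschitz and $c(x,\cdot)-\frac\kappa2|\cdot|^2$ is concave.

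Condition (b) covers all $C^2$ costs on compact Euclidean sets, including $|x-y|^p$ for $p\ge2$. We speak of the *quadratic case* when in addition $X\subset\mathbb R^d$, $c=\frac12|x-y|^2$ and $\Omega$ is convex.

Throughout, $C$ denotes a constant depending only on $\Omega$, $\kappa$ and, where present, the exponent $q$. It never depends on $\mu$ or $\lambda$.

**Theorem 2 (Uniform accuracy).** *Let Assumption 1 hold. For every $\mu\in\mathcal P(X)$, all Kantorovich pairs have the same sum $f\oplus g$, and $f$ is the gradient of $W(\cdot,\nu)$ in the sense of Lemma 1(a). For every $\lambda\ge2$,*
$$
\|u_\lambda\oplus v_\lambda-f\oplus g\|_\infty+\|f_\lambda\oplus g_\lambda-f\oplus g\|_\infty\le C\,\frac{\log\lambda}{\sqrt\lambda}.
$$
*In the quadratic case the right side can be replaced by $C/\sqrt\lambda$, and $0\le S_\lambda-W\le C/\lambda$.*

The norms are taken over all of $X\times\Omega$. The main step is an estimate for the linear system.

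**Theorem 3.** *Let Assumption 1 hold, and let $\lambda\ge2$ and $q>2d$. For every $\mu$ and every continuous $b$, the solution of (2) satisfies*
$$
\operatorname{osc}v\le C\sqrt\lambda\,\|b\|_{L^q(T_\lambda)}+4\|Qb-QPb\|_\infty .
$$
*In particular, $\|\mathcal Ab\|_\infty\le C\sqrt\lambda\,\|b\|_\infty$.*

*Sketch of the proofs.* Regard the conditional law of $x$ given $y$ as a statistical model with parameter $y$. Its Fisher information can be of order $\lambda^2$ at a point. Semiconcavity shows that its integral along any segment is only $O(\lambda)$. Averaging over segments gives
$$
\int\eta^2\,d\nu\le C\big(1+\lambda\,\nu(\eta\ne0)^{1/d}\big)\int\big(\eta(y)-\xi(x)\big)^2\,dT_\lambda
$$
whenever $\nu(\eta\neq0)\le\frac12$. This inequality improves on small sets.

We apply it to truncations of the solution of (2). Raising the truncation level in suitable steps halves the mass above the level each time, and the steps sum to $O(\sqrt\lambda\,\|b\|_{L^q})$. Once that mass is a small multiple of $\lambda^{-d}$, a maximum principle gives Theorem 3.

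By (3), the two gradients then differ by $O(\lambda^{-1/2}\log\lambda)$. By Lemma 1(b), their difference is $\lambda\,\partial_\lambda(f_\lambda\oplus g_\lambda)$. Integrating from $\lambda$ to infinity gives Theorem 2. The complete proofs are in Appendix C. ∎

**Remark 1 (Smaller exponents).** For $c=|x-y|^p$ with $1<p<2$, the same proof gives the rate $\lambda^{-(p-1)/p}\log\lambda$. The constant then depends also on $p$ and $X$.

Theorem 3 also has a consequence for unregularized transport. Let $\mathcal W_q$ be the $q$-Wasserstein distance.

**Corollary 4 (Uniform stability).** *In the quadratic case, let $g$ and $g'$ be the Kantorovich potentials on $\Omega$ for $(\mu,\nu)$ and $(\mu',\nu)$. For every $q>2d$,*
$$
\operatorname{osc}(g-g')\le C\,\mathcal W_q(\mu,\mu')^{1/2}.
$$

**Relation to previous work.** Convergence of Sinkhorn potentials without a rate is proved in [18]. Rates are known when both measures have densities and satisfy further hypotheses [13, 14]. The order $1/\lambda$ for $S_\lambda-W$ is known when both have finite entropy [16].

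For a fixed finitely supported $\mu$ and a regular density, faster rates hold [1, 9], with constants that depend on the atoms of $\mu$. We borrow from Delalande [9] the idea of integrating a bound on the derivative in the regularization parameter.

For arbitrary $\mu$, the closest results are the variance inequalities of Delalande and Mérigot [10] and of Chizat, Delalande and Vaškevičius [5]. The latter exploit semiconcavity to obtain an $L^2$ gap of order $1/\lambda$, and our inequality above is a localized counterpart. Estimates of this kind control potentials in $L^2$; for instance, [10] gives stability with the bound $C\,\mathcal W_1^{1/2}$. Interpolating with the Lipschitz bound to reach the supremum norm lowers the exponent from $1/2$ to $1/(d+2)$. The sharp gradient has no such a priori Lipschitz bound. Direct supremum-norm stability estimates, such as [11], are exponential in $\lambda$.

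The truncation method is due to De Giorgi [8] and Stampacchia [19]. The averaging over segments is the classical argument in [12, §7.8].

## 5 Optimization with the Sharp Sinkhorn Loss

**Problem setting.** We return to barycenters and now allow histogram inputs. An *$h$-discretization* of $\nu$ is a measure $\tau_\sharp\nu$, where $\tau:\Omega\to\Omega$ is Borel, takes finitely many values, and satisfies $|\tau(y)-y|\le h$.

Let $U_\mu=\sum_i\alpha_iu_\lambda^{(i)}$ be the gradient of $\mathcal B_\lambda$ at $\mu$. A measure $\mu$ in a convex set $\mathcal C\subset\mathcal P(X)$ is *stationary* if $\int U_\mu\,d(\mu'-\mu)\ge0$ for all $\mu'\in\mathcal C$. Every local minimizer is stationary.

**Theorem 5 (Stationary points are nearly optimal).** *Let $\lambda\ge2$. Suppose that each input satisfies Assumption 1, or is a $(\kappa/\lambda)$-discretization of a measure that does. Then for all $\mu,\mu'\in\mathcal P(X)$,*
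$$
\mathcal B_W(\mu)-\mathcal B_W(\mu')\le\int U_\mu\,d(\mu-\mu')+C\,\frac{\log\lambda}{\sqrt\lambda}. \tag{4}
$$
*This has two consequences.*

*(i) Every stationary point $\mu$ in $\mathcal C$ satisfies $\mathcal B_W(\mu)\le\inf_{\mathcal C}\mathcal B_W+C\lambda^{-1/2}\log\lambda$.*

*(ii) Let $X$ have $n$ points. Start from the uniform histogram and iterate $\mu_{t+1}\propto e^{-\gamma U_{\mu_t}}\mu_t$, with the step $\gamma$ given in Appendix D. The average $\bar\mu_N$ of the first $N$ iterates satisfies*
$$
\mathcal B_W(\bar\mu_N)-\min\mathcal B_W\le C\sqrt{\frac{\log n}{N}}+C\,\frac{\log\lambda}{\sqrt\lambda}.
$$

The inputs may have different domains, in which case $C$ is the largest of their constants.

## 6 Lower Bounds

The exponent in Theorem 2 is optimal already on an interval.

**Theorem 6.** *Let $X=\Omega=[0,1]$ and $c=\frac12(x-y)^2$. There is $c_0>0$ such that, for every sufficiently large $\lambda$, some $\nu$ with density in $[\frac12,\frac32]$ satisfies*
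$$
\sup_\mu\ \operatorname{osc}(u_\lambda-f)\ge\frac{c_0}{\sqrt\lambda},\qquad \sup_\mu\ \operatorname{osc}(f_\lambda-f)\ge\frac{c_0}{\sqrt\lambda}.
$$

We next examine the bin size in Theorem 5. For the quadratic cost on $[0,1]^d$, Sinkhorn and Kantorovich potentials always have oscillation at most $d/2$. The sharp gradient can be much larger.

**Theorem 7.** *Let $X=\Omega=[0,1]^d$ and $c=\frac12|x-y|^2$. Let $N\ge2$ and $M\ge1$ be integers. There is a $\frac d{NM}$-discretization of Lebesgue measure with the following property. For every $\lambda\ge C_dN^2M\log(NM)$, some histogram $\mu$ satisfies*
$$
\operatorname{osc}u_\lambda\ge\frac{N^d-1}{8N^2M}.
$$
*Here $C_d$ depends only on $d$.*

Let $d\ge3$ and $\frac12<a<1-\frac1d$. Taking $N\asymp\lambda^{1-a}/\log^2\lambda$ and $NM\asymp\lambda^a$ shows that the sharp gradient can diverge with bins of size $O(\lambda^{-a})$. Thus the exponent in the bin size $O(1/\lambda)$ is the smallest that guarantees an accurate gradient in all dimensions.

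## 7 Discussion

When one measure is spread over a connected domain, both Sinkhorn gradients approximate the Wasserstein gradient uniformly over the other measure. Minimizing the sharp distance then has a global guarantee despite nonconvexity. On a fixed histogram, decreasing the regularization improves the values but can spoil the gradient.

Several questions remain open. We do not know whether the logarithm is needed for general costs, or whether a smooth density improves the quadratic rate. The exact critical bin size in a fixed dimension is not determined. Our constants may grow exponentially with $d$. Finally, Theorem 5 needs nonnegative weights, so it does not cover the signed weights of the structured prediction estimator in [6, 15].

# Supplementary Material

## A Proof of Lemma 1

Since $k$ has a positive lower bound, $P$ and $Q$ strictly contract oscillations. Hence $I-QP$ is invertible on $C(\Omega)/\mathbb R$. Eliminating $u$ from (2) gives
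$$
v-QPv=Qb-QPb,\qquad u=Pb-Pv. \tag{5}
$$
The first equation can be solved modulo a constant. That constant vanishes because both sides have zero $\nu$-mean. This proves existence and uniqueness.

Put $\Gamma=\lambda c$. For $G\in C(\Omega)$ define
$$
F_G=-\log\int e^{G-\Gamma}\,d\nu,\qquad \Theta(G,\Gamma,s)=G+\log\int e^{F_G-\Gamma}\,d\mu_s .
$$
If $\Theta$ is constant, integrating $e^\Theta$ against $\nu$ shows that $\Theta=0$. So the zeros of $\Theta$ in $C(\Omega)/\mathbb R$ are exactly the solutions of (1).

The map $\Theta$ is smooth near a zero, including for $s$ slightly outside $[0,1]$. Its derivative in $G$ at that zero is $I-QP$. By the implicit function theorem, $F_G\oplus G=\lambda(f_\lambda\oplus g_\lambda)$ is $C^1$ in $(\Gamma,s)$. Differentiating (1) in $\Gamma$ gives (2), which proves (b).

For (a), fix $s_0$ and compute $u_\lambda$, $v_\lambda$ and $R=c-u_\lambda\oplus v_\lambda$ at $\mu_{s_0}$. Then
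$$
S_\lambda(\mu_s,\nu)=\int u_\lambda\,d\mu_s+\int v_\lambda\,d\nu+\iint R\,k_s\,d\mu_s\,d\nu .
$$
The last term has zero derivative at $s_0$, because $\partial_s\log k_s$ is additive and $PR=0$, $QR=0$ everywhere. This gives the derivative of $S_\lambda$.

Differentiating the first identity in (1) gives $\partial_sf_\lambda+P\partial_sg_\lambda=0$. Therefore $\int\partial_sf_\lambda\,d\mu_s+\int\partial_sg_\lambda\,d\nu=0$, which gives the derivative of $\widetilde S_\lambda$. ∎

For finite $X$, the same argument with all the weights as parameters shows that $S_\lambda(\cdot,\nu)$ is $C^1$ on the closed simplex.

## B Barycenter of a Delta and a Pair of Deltas

The Wasserstein problem assigns each $y=\pm1$ to a point $x$ minimizing $\frac12[c(x,y)+c(x,\frac12)]$. At $x=-1,\frac14,1$, this quantity equals $\frac{18}{32},\frac{13}{32},\frac{34}{32}$ for $y=-1$, and $\frac{50}{32},\frac5{32},\frac2{32}$ for $y=1$. Hence $\min\mathcal B_W=15/64$. On the edge of measures supported in $\{-1,1\}$, the unique minimizer is $\nu_1$, with value $20/64$.

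Let $\mu_\lambda$ minimize $\mathcal B_\lambda$ on this edge. Every coupling with $\nu_1$ has relative entropy at most $\log2$, so $0\le S_\lambda-W\le(\log2)/\lambda$. It follows that $\mu_\lambda\to\nu_1$, and that the plan $T$ between $\mu_\lambda$ and $\nu_1$ tends to the diagonal coupling.

Let $u,v$ solve (2) for this plan with $b=c$. The gradient $U$ of $\mathcal B_\lambda$ is given by $2U=u+c(\cdot,\frac12)$. For large $\lambda$, the point $\mu_\lambda$ is interior to the edge. So $U(1)=U(-1)$, which means $u(1)-u(-1)=1$.

Put $R=c-u\oplus v$. The matrix $(T_{xy}R_{xy})_{x,y=\pm1}$ has zero row and column sums, so it equals $(-rxy)$ for some number $r$. Computing $u(1)-u(-1)$ from each column gives
$$
r\Big(\frac1{T_{+-}}+\frac1{T_{--}}\Big)=1,\qquad r\Big(\frac1{T_{-+}}+\frac1{T_{++}}\Big)=3 .
$$
Thus $r\to0$ and $T_{+-}/T_{-+}\to3$. The diagonal residuals tend to zero, so $v(1)-v(-1)\to-1$. Also,
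$$
e^{2\lambda(g_\lambda(1)-g_\lambda(-1))}=\frac{T_{++}T_{-+}}{T_{+-}T_{--}}\to\frac13 .
$$
Consequently $k(x,\cdot)\nu_1\to\delta_1$ for both $x=\frac14$ and $x=1$. By (2), $u(\frac14)-u(1)\to c(\frac14,1)=\frac9{32}$. Hence $U(\frac14)-U(1)\to\frac3{32}$.

Fix a large $\lambda$. The derivative of $\mathcal B_\lambda$ in the direction $\delta_{1/4}-\delta_1$ is positive near $\mu_\lambda$. Every nearby histogram is reached from the edge by moving in that direction, so $\mu_\lambda$ is a local minimizer. ∎

## C Proofs on Uniform Accuracy

A bounded Lipschitz domain is a finite union of open sets $O_j$, each star-shaped with respect to every point of some ball $B_j\subset O_j$ [4, §1.1.9]. Fix such a decomposition of the domain in Assumption 1, and let $D=\operatorname{diam}\Omega$. Shrinking $B_j$ toward a point $y\in\overline{O_j}$ shows that
$$
\nu(B(y,r))\ge r^d/C\qquad(y\in\Omega,\ 0<r\le1). \tag{6}
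$$

### C.1 Regular kernels

Let $\Lambda\ge2$. Call a positive Borel kernel $k$ satisfying (1) *$\Lambda$-regular* if
$$
|\log k-F\oplus G+\Phi|\le2\kappa^2
$$
for some bounded Borel functions $F,G$ and some $\Phi$ with the following properties. The function $\Phi$ and its first two $y$-derivatives are continuous on $X\times\operatorname{conv}\Omega$, and
$$
|\nabla_y\Phi|\le\Lambda,\qquad\nabla_y^2\Phi\preceq\Lambda I .
$$
We use three examples.

1. Under Assumption 1, the Sinkhorn kernel is $\kappa\lambda$-regular. Take for $\Phi$ the convolution of $\lambda c$ in $y$ with a smooth probability density supported in $B(0,1/\lambda)$. Then $|\Phi-\lambda c|\le\kappa$.

2. Let $\hat k$ be the Sinkhorn kernel for a $(\kappa/\lambda)$-discretization $\tau_\sharp\nu$. Then $\hat k(x,\tau(y))$ satisfies (1) for $\nu$ and is $\kappa\lambda$-regular, with the same $\Phi$. Solutions of (2) pull back under $\tau$ to solutions of (2).

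3. For $c=|x-y|^p$ with $1<p<2$, take $\Phi=\lambda(|x-y|^2+\lambda^{-2/p})^{p/2}$. Then $|\Phi-\lambda c|\le1$, and the kernel is $\Lambda$-regular with $\Lambda=O(\lambda^{2/p})$.

Fix a $\Lambda$-regular kernel and write $T=k\,\mu\otimes\nu$. Define
$$
\Psi(y)=\log\int e^{F(x)-\Phi(x,y)}\,d\mu(x),\qquad k_0=e^{F-\Phi-\Psi}.
$$
By (1), $|G+\Psi|\le2\kappa^2$. Therefore $1/C\le k/k_0\le C$. The function $\log k_0$ is $2\Lambda$-Lipschitz in $y$. Integrating $k(x,\cdot)$ over $B(y,1/\Lambda)$ and using (1) and (6), we get
$$
\sup k\le C\Lambda^d. \tag{7}
$$

### C.2 A Poincaré inequality that improves on small sets

**Lemma 8.** *Let $\xi$ and $\eta$ be bounded Borel functions on $X$ and $\Omega$, with $\nu(\eta\ne0)\le\frac12$. Put $\mathcal E=\int(\eta(y)-\xi(x))^2\,dT$. Then*
$$
\int\eta^2\,d\nu\le C\big(1+\Lambda\,\nu(\eta\ne0)^{1/d}\big)\,\mathcal E .
$$

*Proof.* Let $e(y)=\int(\eta(y)-\xi(x))^2k(x,y)\,d\mu(x)$, so that $\mathcal E=\int e\,d\nu$. Write $\mathbb E_y$, $\operatorname{Var}_y$ and $\operatorname{Cov}_y$ for moments under the probability measure $k_0(\cdot,y)\mu$. Set $H(y)=\mathbb E_y\xi$. Since $k_0\le Ck$,
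$$
(\eta(y)-H(y))^2+\operatorname{Var}_y\xi\le Ce(y). \tag{8}
$$

*Step 1. Segments.* For a unit vector $\theta$, differentiation under the integral gives
$$
\partial_\theta H=-\operatorname{Cov}_y(\xi,\partial_\theta\Phi),\qquad
\operatorname{Var}_y(\partial_\theta\Phi)=\partial_\theta^2\Psi+\mathbb E_y\partial_\theta^2\Phi\le\partial_\theta^2\Psi+\Lambda .
$$
We have $|\nabla\Psi|\le\Lambda$. So the integral of $\operatorname{Var}_y(\partial_\theta\Phi)$ along a segment of $\Omega$ with direction $\theta$ is at most $(2+D)\Lambda$. Apply Cauchy–Schwarz to the covariance and then along the segment. With (8), this gives
$$
|H(y)-H(y')|^2\le C\Lambda\int_{[y,y']}e\,ds\qquad\text{whenever }[y,y']\subset\Omega. \tag{9}
$$

*Step 2. Averaging.* Let $H_j$ be the Lebesgue mean of $H$ on $B_j$, and let
$$
I(y)=\int_\Omega e(z)\,|y-z|^{1-d}\,dz .
$$
For $y\in O_j$, polar coordinates around $y$ give $\int_{B_j}\int_{[y,y']}e\,ds\,dy'\le (D^d/d)\,I(y)$. By (9) and Jensen's inequality,
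$$
|H(y)-H_j|^2\le C\Lambda\,I(y)\qquad(y\in O_j). \tag{10}
$$
Among sets $A$ of given volume, $\int_A|y-z|^{1-d}\,dy$ is largest for a ball centered at $z$. It is therefore at most $C|A|^{1/d}$. By Fubini's theorem and the bounds on the density,
$$
\int_AI\,d\nu\le C\,\nu(A)^{1/d}\,\mathcal E\qquad\text{for every Borel }A\subset\Omega. \tag{11}
$$

*Step 3. Connectedness.* If $O_i\cap O_j$ is nonempty, integrating (10) over it gives $|H_i-H_j|^2\le C\Lambda\mathcal E$. Since the domain is connected, this holds for all $i,j$. Combine it with (8), (10), (11) and the inequality $\nu(A)\le\nu(A)^{1/d}$. We obtain
$$
\int_A(\eta-H_1)^2\,d\nu\le C\big(1+\Lambda\,\nu(A)^{1/d}\big)\mathcal E .
$$
Taking $A=\{\eta=0\}$ gives $H_1^2\le C\Lambda\mathcal E$. Taking $A=\{\eta\ne0\}$ then proves the lemma. ∎

### C.3 Proof of Theorem 3

We prove a more general statement. For a $\Lambda$-regular kernel, $q>2d$, and bounded Borel functions $b,u,v$ satisfying (2),
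$$
\operatorname{osc}v\le C\sqrt\Lambda\,\|b\|_{L^q(T)}+4\beta,\qquad \beta=\|Qb-QPb\|_\infty. \tag{12}
$$
This implies both claims of the theorem, because (5) gives
$$
\|u\oplus v\|_\infty\le\operatorname{osc}v+\|Pb\|_\infty. \tag{13}
$$
Shift $u$ and $v$ by opposite constants so that $0$ is a $\nu$-median of $v$. Fix any $B>\|b\|_{L^q(T)}$.

*Step 1. Energy of a truncation.* For $t\ge0$ set
$$
\xi=(-u-t)_+,\qquad \eta=(v-t)_+,\qquad \Delta(x,y)=\eta(y)-\xi(x).
$$
Let $E_t=\{(x,y):\max(-u(x),v(y))>t\}$ and $m(t)=T(E_t)$.

Truncation is nondecreasing and $1$-Lipschitz, so $\Delta^2\le(u\oplus v)\Delta$. Since $\Delta$ is additive, (2) gives $\int(u\oplus v)\Delta\,dT=\int b\Delta\,dT$. Also $\Delta$ vanishes outside $E_t$. Hölder's inequality yields
$$
\int\Delta^2\,dT\le B^2m(t)^{1-2/q}.
$$

*Step 2. Halving the mass.* We have $\nu(\eta\ne0)\le\min(\frac12,m(t))$. For $t'>t$, we also have $\eta+|\Delta|\ge\max(\xi,\eta)\ge t'-t$ on $E_{t'}$. Lemma 8 and Step 1 give
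$$
(t'-t)^2\,m(t')\le C_1B^2\big(1+\Lambda\,m(t)^{1/d}\big)\,m(t)^{1-2/q}.
$$
The right side increases with $m(t)$. Define
$$
t_0=0,\qquad t_{j+1}=t_j+B\,2^{j/q}\sqrt{2C_1(1+\Lambda2^{-j/d})}.
$$
By induction, $m(t_j)\le2^{-j}$.

Let $J$ be the least integer with $2^J\ge2\sup k$. By (7), $2^J\le C\Lambda^d$. Since $q>2d$,
$$
t_J\le CB\sum_{j<J}\Big(2^{j/q}+\sqrt\Lambda\;2^{-j(\frac1{2d}-\frac1q)}\Big)\le CB\big(\Lambda^{d/q}+\sqrt\Lambda\big)\le CB\sqrt\Lambda .
$$

*Step 3. Maximum principle.* We have $\nu(v>t_J)\le2^{-J}$. So for every $x$, the probability measure $k(x,\cdot)\nu$ gives mass at most $\frac12$ to $\{v>t_J\}$.

Suppose $s=\sup v>t_J$. Then $Pv\le(s+t_J)/2$ everywhere, and (5) gives $s\le(s+t_J)/2+\beta$. In all cases, therefore, $\sup v\le t_J+2\beta$.

Apply the same argument to $(-b,-u,-v)$ and let $B$ decrease to $\|b\|_{L^q(T)}$. This proves (12). ∎

### C.4 Proof of Theorem 2

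Take $q=4d$.

*Step 1. The two gradients are close.* The function $z|\log z|^q$ is bounded on $(0,1]$. Together with (7), this gives $\|\log k\|_{L^q(T)}\le C\log\Lambda$. The functions $P\log k$ and $Q\log k$ are relative entropies, so they take values in $[0,\log\sup k]$. By (3), (12) and (13),
$$
\|u_\lambda\oplus v_\lambda-f_\lambda\oplus g_\lambda\|_\infty\le C\,\frac{\sqrt\Lambda\,\log\Lambda}{\lambda}. \tag{14}
$$
Under Assumption 1 we have $\Lambda=\kappa\lambda$, so this is at most $C\lambda^{-1/2}\log\lambda$.

*Step 2. The quadratic case.* By (1),
$$
\lambda g_\lambda(y)-\tfrac\lambda2|y|^2=-\log\int e^{\lambda(f_\lambda(x)-|x|^2/2+\langle x,y\rangle)}\,d\mu(x).
$$
The right side is concave in $y$, so $\log k(x,\cdot)$ is concave for every $x$. Put $L(x)=\max_y\log k(x,y)$ and $w=L-\log k$. Then $0\le L\le C\log\lambda$, and $w(x,\cdot)$ is convex on $\Omega$ with minimum zero.

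Shrinking toward a minimizer shows that $|\{w(x,\cdot)\le j\}|\le j^d\,|\{w(x,\cdot)\le1\}|$ for $j\ge1$. Hence, for every $x$,
$$
\int w^qk\,d\nu=\frac{\int w^qe^{-w}\,d\nu}{\int e^{-w}\,d\nu}\le\kappa^2\sum_{j\ge1}j^{q+d}e^{2-j}\le C .
$$
Now $\mathcal A(\log k)=L-\mathcal Aw$ and $Qw-QPw=QP\log k-Q\log k$. Applying (12) and (13) to $w$ gives $\|\mathcal A(\log k)\|_\infty\le C\sqrt\lambda+C\log\lambda$. So the right side of (14) improves to $C/\sqrt\lambda$.

Finally, $c=(f_\lambda-L/\lambda)\oplus g_\lambda+w/\lambda$ with $w\ge0$. Integrating against $T_\lambda$ and using duality gives $W\le S_\lambda\le W+C/\lambda$.

*Step 3. Passing to the limit.* By Lemma 1(b),
$$
\partial_\lambda(f_\lambda\oplus g_\lambda)=\lambda^{-1}\big(u_\lambda\oplus v_\lambda-f_\lambda\oplus g_\lambda\big).
$$
By Step 1, this derivative is integrable at infinity in supremum norm. So $f_\lambda\oplus g_\lambda$ converges uniformly to an additive function $f\oplus g$, with error at most
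$$
C\int_\lambda^\infty t^{-3/2}\log t\,dt\le C\lambda^{-1/2}\log\lambda .
$$
Adding (14) gives the same bound for $u_\lambda\oplus v_\lambda$. Step 2 removes the logarithm in the quadratic case. Taking $\Lambda=O(\lambda^{2/p})$ in (14) gives Remark 1.

*Step 4. Identifying the limit.* By (7),
$$
f_\lambda\oplus g_\lambda\le c+C\lambda^{-1}\log\lambda, \tag{15}
$$
so $f\oplus g\le c$. Also $\int f\,d\mu+\int g\,d\nu=\lim\widetilde S_\lambda\ge W$, so the pair is optimal. By (1), the maximum of $f_\lambda\oplus g_\lambda-c$ over either variable is nonnegative. In the limit these maxima are zero. Hence $(f,g)$ is a Kantorovich pair.

Uniqueness follows from a standard argument. Fix an optimal plan $\pi$, and let $(\bar f,\bar g)$ be any Kantorovich pair. The function $\bar g$ is Lipschitz. For $\pi$-almost every $(x,y)$, the point $y$ is interior, $\bar g$ is differentiable at $y$, and $c(x,\cdot)-\bar g$ is minimal at $y$. By semiconcavity, $c(x,\cdot)$ is then differentiable at $y$; for the costs of Remark 1 it is differentiable everywhere. Thus $\nabla\bar g(y)=\nabla_yc(x,y)$. It follows that $\nabla\bar g=\nabla g$ almost everywhere, and connectedness makes $\bar g-g$ constant.

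Along a segment of measures $\mu_s$, the functions $\widetilde S_\lambda(\mu_s,\nu)$ and their derivatives converge uniformly in $s$. Hence $W(\mu_s,\nu)$ is $C^1$, with derivative $\int f\,d(\mu'-\mu)$. ∎

### C.5 Proof of Corollary 4

Let $\delta=\mathcal W_q(\mu,\mu')>0$. Replace $X$ by $X\times X$, equipped with a coupling of $\mu$ and $\mu'$ that is optimal for $\mathcal W_q$. Consider the costs
$$
c_s((x,x'),y)=(1-s)\,c(x,y)+s\,c(x',y),\qquad s\in[0,1].
$$
They satisfy Assumption 1. At $s=0$ and $s=1$, their Sinkhorn potentials on $\Omega$ are $g_\lambda$ and $g'_\lambda$.

The derivative $b=\partial_sc_s$ satisfies $|b|\le C|x-x'|$, so $\|b\|_{L^q(T)}\le C\delta$. By Jensen's inequality and (7),
$$
|Qb|+|QPb|\le C(\sup k)^{1/q}\,\delta\le C\sqrt\lambda\,\delta .
$$
Lemma 1(b) and Theorem 3 give $\operatorname{osc}(g_\lambda-g_\lambda')\le C\sqrt\lambda\,\delta$. By Theorem 2,
$$
\operatorname{osc}(g-g')\le C\big(\sqrt\lambda\,\delta+\lambda^{-1/2}\big).
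$$
If $\delta\le\frac12$, take $\lambda=1/\delta$. Otherwise the claim follows because $g$ and $g'$ are $\kappa$-Lipschitz. ∎

## D Proof of Theorem 5

Let $\hat\nu$ be one input, and compute its potentials at $\mu$. By the first two examples in C.1, estimates (14) and (15) hold on $X\times\operatorname{supp}\hat\nu$ with $\Lambda=\kappa\lambda$. Duality and the inequality $\widetilde S_\lambda\ge W$ give
$$
\begin{aligned}
W(\mu',\hat\nu)&\ge\int f_\lambda\,d\mu'+\int g_\lambda\,d\hat\nu-C\,\frac{\log\lambda}\lambda\\
&\ge W(\mu,\hat\nu)+\int f_\lambda\,d(\mu'-\mu)-C\,\frac{\log\lambda}\lambda\\
&\ge W(\mu,\hat\nu)+\int u_\lambda\,d(\mu'-\mu)-C\,\frac{\log\lambda}{\sqrt\lambda}.
\end{aligned}
$$
Averaging over the inputs proves (4), and (i) follows.

For (ii), note that $\operatorname{osc}f_\lambda\le2\kappa$ by (1). So (14) gives a constant $R$, independent of $\mu$, $\lambda$ and $n$, with $\operatorname{osc}U_\mu\le R$. Take $\gamma=R^{-1}\sqrt{8\log n/N}$. For any loss vectors of oscillation at most $R$, the exponential weights bound [3, Theorem 2.2] states that
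$$
\frac1N\sum_{t=1}^N\int U_{\mu_t}\,d(\mu_t-\mu')\le R\sqrt{\frac{\log n}{2N}}\qquad\text{for all }\mu'.
$$
Average (4) over the iterates and use the convexity of $\mathcal B_W$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 6

We construct two measures that differ by a mass of order $\lambda^{-1/2}$, but whose approximation errors differ by order $\lambda^{-1}$.

Let $N\ge2$ be an integer, $\delta=1/N$ and $t=\lambda\delta^2$. Let $\nu$ have density $1+\frac12\cos(2\pi Ny)$. On the points $0,\delta,\dots,1$, take the histograms
$$
\mu^0=(\tfrac\delta2,\delta,\dots,\delta,\tfrac\delta2),\qquad\mu^1=(\delta,\dots,\delta,0).
$$
The monotone optimal plan divides $[0,1]$ into cells. For $\mu^0$ there are $N$ breakpoints, at the points $(j+\frac12)\delta$, where the density is $\rho_0=\frac12$. For $\mu^1$ there are $N-1$ breakpoints, at the points $j\delta$, where the density is $\rho_1=\frac32$. The density is symmetric about every breakpoint.

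*Step 1. The regularized error.* Fix $i\in\{0,1\}$ and let $E=c-f\oplus g$ be the slack for $(\mu^i,\nu)$. With $\mathsf H$ denoting Shannon entropy, define
$$
D_i(\lambda)=\mathsf H(\mu^i)-\lambda(\widetilde S_\lambda-W)=\max_{\pi\in\Pi(\mu^i,\nu)}\Big\{\mathsf H_\pi(x\,|\,y)-\lambda\int E\,d\pi\Big\}.
$$
This function is convex in $\lambda$, and $-(S_\lambda-W)$ is a subgradient at $\lambda$.

For an atom $x$, the slack $E(x,y)$ is $\delta$ times the sum of the distances from $y$ to the breakpoints that separate it from the cell of $x$. Suppose $y$ is at distance $s<\delta/2$ from a breakpoint. Then the two adjacent atoms have slacks $0$ and $\delta s$, and the $j$-th further atom on either side has slack at least $j\delta^2/2$. In the two end half-cells of $\mu^1$, this last bound applies to all atoms except the one assigned to $y$.

Dropping the constraint on the first marginal gives
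$$
D_i\le\int\log\sum_xe^{-\lambda E(x,y)}\,d\nu(y),
$$
where the sum is over the atoms of $\mu^i$.

For a lower bound, split each $y$ within $\delta/2$ of a breakpoint between the two adjacent atoms, in proportion to $e^{-\lambda E}$. Leave all other points with their assigned atom. By symmetry of the density, this preserves the marginals.

For $t\ge1$, the two bounds give
$$
D_i(\lambda)=\frac{N-i}{N}\int_{-1/2}^{1/2}\log(1+e^{-t|z|})\big(1+(\rho_i-1)\cos2\pi z\big)\,dz+O(e^{-t/2}),
$$
with an absolute constant in the error term. Put $\zeta=\int_{\mathbb R}\log(1+e^{-|z|})\,dz$. Then $tD_i(\lambda)\to\zeta\rho_i$ as $\min(t,N)\to\infty$.

*Step 2. The sharp error.* In the same limit, convexity of $D_i$ gives
$$
\begin{aligned}
\lambda t\,(S_\lambda-W)(\mu^1,\nu)&\ge2t\big(D_1(\lambda)-D_1(3\lambda/2)\big)\to\zeta,\\
\lambda t\,(S_\lambda-W)(\mu^0,\nu)&\le3t\big(D_0(2\lambda/3)-D_0(\lambda)\big)\to3\zeta/4 .
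\end{aligned}
$$
So there is $t_0$ such that, when $t,N\ge t_0$, the values of $S_\lambda-W$ at $\mu^0$ and $\mu^1$ differ by at least $\zeta/(8\lambda t)$. After increasing $t_0$, the same holds for $\widetilde S_\lambda-W$, because $\mathsf H(\mu^0)\ge\mathsf H(\mu^1)$ and $t(D_1-D_0)\to\zeta$.

*Step 3. The gradients.* The signed measure $\mu^1-\mu^0$ has mass $\delta/2$ at $0$ and mass $-\delta/2$ at $1$. By Lemma 1, Theorem 2 and the mean value theorem, some $\mu$ on the segment from $\mu^0$ to $\mu^1$ satisfies
$$
\operatorname{osc}(u_\lambda-f)\ge\frac{\zeta}{4\lambda t\delta}=\frac{\zeta}{4t^{3/2}\sqrt\lambda}.
$$
The same argument applies to $f_\lambda-f$. For large $\lambda$, take $N=\lfloor\sqrt{\lambda/t_0}\rfloor$, so that $N\ge t_0$ and $t_0\le t\le2t_0$. ∎

### E.2 Proof of Theorem 7

We build a plan whose largest entries form a long path, along which the sharp gradient keeps increasing.

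Let $n=N^d$, $h=1/(NM)$ and $\theta=h/(4N)$. Divide $[0,1]^d$ into cubes $K_1,\dots,K_n$ of side $1/N$, ordered so that consecutive cubes share a face. Let $x_i$ be the center of $K_i$.

Divide the cubes into pixels of side $h$, and place mass $h^d$ at each pixel center. For each $i<n$, choose a pixel of $K_i$ adjacent to the face shared with $K_{i+1}$. Move its atom by $h/4$ toward that face, and call the new point $z_i$. The resulting histogram $\hat\nu$ is a $dh$-discretization of Lebesgue measure.

For an atom $y\in K_i$, put $E(j,y)=c(x_j,y)-c(x_i,y)$. Then $E(i,y)=0$ and $E(i+1,z_i)=\theta$. Call these pairs *special*. Each separating grid hyperplane contributes to $E(j,y)$ its distance from $y$ divided by $N$. Hence all other pairs satisfy $2\theta\le E\le d/2$.

Define
$$
T(j,y)=h^d\,\frac{e^{-\lambda E(j,y)}}{\sum_le^{-\lambda E(l,y)}},
$$
and let $\mu$ be its first marginal. The density of $T$ with respect to $\mu\otimes\hat\nu$ has the form required in (1). So $T$ is the Sinkhorn plan between $\mu$ and $\hat\nu$.

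Since $E-c$ depends only on $y$, there is a function $v$ such that $(u_\lambda,v)$ minimizes $\sum T\,(E-u\oplus v)^2$. Compare it with the pair
$$
u^*(x_j)=j\theta,\qquad v^*(y)=-i\theta\quad\text{for }y\in K_i .
$$
This pair has zero residual on special pairs, and residual at most $dn$ in absolute value elsewhere. The non-special pairs have total mass at most $ne^{-2\lambda\theta}$. So the minimum is at most $d^2n^3e^{-2\lambda\theta}$.

Each special pair has mass at least $h^de^{-\lambda\theta}/n$. Therefore the optimal residual $R=E-u_\lambda\oplus v$ satisfies
$$
R^2\le d^2n^4h^{-d}e^{-\lambda\theta}
$$
on special pairs. We have $n\le h^{-d}$ and $\theta\ge h^2/4$. If $C_d$ is large enough, the assumption on $\lambda$ makes this bound at most $\theta^2/16$. Hence
$$
u_\lambda(x_{i+1})-u_\lambda(x_i)=\theta-R(i+1,z_i)+R(i,z_i)\ge\theta/2 .
$$
Summing over $i<n$ gives $\operatorname{osc}u_\lambda\ge(n-1)\theta/2=(N^d-1)/(8N^2M)$. ∎
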